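\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Azuma-Hoeffding bounds for urn models\\ from the positive eigenvalues alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the eigenvalues of an irreducible stochastic replacement matrix, without the eigenvectors or the number of colors, give an exponential bound for the deviations of an urn from its limit. For reversible matrices we obtain such a bound in terms of $\Theta=1+\sum(1-\lambda_i)^{-1}$, the sum being over the positive nonprincipal eigenvalues only. When these are distinct and $\Theta$ is large, the dependence on $\Theta$ is optimal in the worst case, up to a constant in an exponent. In particular the spectral gap alone gives no exponential bound. A reversible urn started from its limiting composition has moment generating functions dominated by those of independent sampling exactly when it has no positive nonprincipal eigenvalue. For nonreversible matrices a weaker bound holds with the eigenvalues of the additive symmetrization. The main step is to bound the lifetime of a killed Markov chain by its positive eigenvalues.
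\end{abstract}

{\bf 2020 Subject classification:} Primary: 60E15, 60F10, Secondary: 60G42, 60J10, 15A18.

\section{Introduction}

Take an urn with $d$ colors and a $d\times d$ irreducible stochastic replacement matrix $R$. The initial composition $\bC_0$ is a probability row vector. At step $n+1$ a color is drawn from the distribution $\bC_n/(n+1)$ and the corresponding row of $R$ is added to the urn. If the unit row vector $\bchi_k$ records the $k$th draw and $\bN_n=\bchi_1+\cdots+\bchi_n$ counts the draws, then $\bC_n=\bC_0+\bN_nR$. Both $\bN_n/n$ and $\bC_n/(n+1)$ converge almost surely to the stationary distribution $\bpi$ of $R$. We are interested in the probabilities
\[
P(|\bN_nf-n\bpi f|\ge nt),
\]
where $f$ is a column vector with entries in $[0,1]$, for example the indicator of a set of colors. Bounds for the composition follow from these, because $Rf$ also has entries in $[0,1]$ and $\bC_nf-(n+1)\bpi f$ differs from $\bN_nRf-n\bpi Rf$ by at most 1.

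The fluctuations of a fixed urn depend on how the real parts of the nonprincipal eigenvalues (those other than 1) compare with $1/2$, see Janson \cite{janson}. Dasgupta \cite{dasgupta} applied the Azuma-Hoeffding inequality along eigenvectors and Jordan vectors, for two or three colors and real eigenvalues. Along an eigenvector with eigenvalue $\lambda$, his exponents have order $nt^2$, $nt^2/\log n$ or $n^{2-2\lambda}t^2$, according as $\lambda$ is below, at or above $1/2$. To reach a color count one expands $f$ in these vectors, and so the constants involve more than the eigenvalues.

Other work on deviations goes in several directions. For a fixed urn, large deviation principles with speed $n$ were obtained by Franchini \cite{franchini} for two colors and by Budhiraja and Waterbury \cite{bw} for matrices with positive entries, and moment bounds by Janson \cite{jansonmoments}. Neri and Pinto \cite{np} give explicit bounds, which can be uniform in $d$, under a condition on the symmetric part of $R$; these decrease like $1/n$. For Markov chains indexed by a tree, Kontorovich \cite{kontorovich} and Shriver \cite{shriver} prove exponential bounds in terms of contraction coefficients.

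Here we ask whether the eigenvectors can be removed from Dasgupta's bounds: {\em is there an exponential bound, for any number of colors, in which only eigenvalues appear, and which eigenvalues are needed?} For a stationary reversible Markov chain the second largest eigenvalue suffices, see Le\'on and Perron \cite{lp}. For urns the answer is different.

Write $\langle g,h\rangle=\sum\pi_ig_ih_i$, with norm $\|\cdot\|_2$. Let $R^*_{ij}=\pi_jR_{ji}/\pi_i$ be the adjoint of $R$ and put $\bar R=(R+R^*)/2$. The matrix $R$ is {\em reversible} if $R=\bar R$, as is always the case for two colors. Throughout, $\lambda_1\ge\cdots\ge\lambda_r$ are the eigenvalues of $\bar R$ in the open interval $(0,1)$, counted with multiplicity. We put $\lambda=\lambda_1$, with $\lambda=0$ if $r=0$, and
\[
\gamma=1-\lambda,\qquad \Theta=1+\sum_{i=1}^r\frac1{1-\lambda_i}.
\]
Note that $1/\gamma\le\Theta$. Our main bound is that for reversible $R$, any $\bC_0$ and $0<t\le1$,
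\begin{equation}\label{main}
P(|\bN_nf-n\bpi f|\ge nt)\le 3\exp\{-e^{-K\Theta}\,t^{4/\gamma}\,n\},
\end{equation}
where $K$ is an absolute constant. The number of colors, the smallest entry of $\bpi$ and the nonpositive eigenvalues play no part. For any distinct $\lambda_i$ with $\Theta\ge100$, an example shows that a factor exponentially small in $\Theta$ is necessary. Thus the threshold for this question is 0 rather than $1/2$: each positive eigenvalue adds at least 1 to $\Theta$, however small it is.

Behind (\ref{main}) is the fact, which appears to be new, that a reversible chain run in continuous time has mixing time $O(\Theta)$. The closest results we know are those of Fill \cite{fill}, Miclo \cite{miclo} and Jerison \cite[Theorem 1.4]{jerison}. They describe or bound absorption and mixing times with one geometric or exponential variable for every eigenvalue, and so give bounds of order at least $d$. Making the chain lazy does not remove the cost of the negative eigenvalues there. The other standard spectral bound, of order $\gamma^{-1}\log(1/\min_i\pi_i)$, is not a function of the eigenvalues.

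The article is organized by cases. Section 2 treats reversible matrices with $r=0$, where the urn started from $\bpi$ obeys Hoeffding's bound $e^{-2nt^2}$ with no loss. Section 3 proves (\ref{main}), along with a version having a better power of $t$. Section 4 gives a weaker bound for all irreducible matrices, allowing complex eigenvalues and arbitrary Jordan blocks. Section 5 contains the lower bounds. The letters $K,K_1,K_2,\ldots$ denote positive absolute constants, and $K$ may change between statements.

\section{No positive nonprincipal eigenvalue}

Reversible matrices with $r=0$ exist in abundance for every $d$. One example is the urn in which a drawn color adds equal amounts of all the other colors. More generally, take distinct points $z_1,\ldots,z_d$ in a Euclidean space and positive weights $w_j$, and let row $i$ of $R$ be proportional to $(w_j|z_i-z_j|)_j$. The matrix of distances has exactly one positive eigenvalue by Schoenberg \cite{schoenberg}, and so has $R$ by the law of inertia.

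In this case we work with the generating polynomial of $\bN_n$, whose recursion is of the kind used by Flajolet, Dumas and Puyhaubert \cite{fdp}. We control it with the Bernstein-Szeg\H{o} inequality \cite[Section 5.1]{be}: a real trigonometric polynomial $Y$ of degree at most $k$ with $|Y|\le1$ satisfies $(Y')^2+k^2Y^2\le k^2$. Taking $Y=2Z-1$, we see that a trigonometric polynomial $Z$ of degree at most $2n$ with values in $[0,1]$ satisfies
\begin{equation}\label{bs}
|Z'|\le 2n\sqrt{Z(1-Z)}.
\end{equation}

\begin{theorem}\label{iid}
Let $R$ be reversible and $\bC_0=\bpi$. The inequality
\begin{equation}\label{mgf}
E\,e^{\bN_nf}\le\Big(\sum_i\pi_ie^{f_i}\Big)^n
\end{equation}
holds for all $n\ge1$ and all $f\in\mathbb R^d$ if and only if $r=0$. In that case, for $f\in[0,1]^d$ and $t>0$,
\begin{equation}\label{hoeff}
P(\bN_nf-n\bpi f\ge nt)\le e^{-2nt^2}.
\end{equation}
If $r=0$ and $\bC_0$ is instead any convex combination of the rows of $R$, both inequalities hold with the right side multiplied by $8/3$.
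\end{theorem}

{\bf Proof:} Let $p_n(x)=E\prod_{k=1}^n(\bchi_kx)$, a homogeneous polynomial of degree $n$ with nonnegative coefficients. Conditioning on the first $n$ draws and using $\bC_nx=\bC_0x+\bN_nRx$ gives
\begin{equation}\label{rec}
(n+1)p_{n+1}(x)=(\bC_0x)\,p_n(x)+\sum_i(Rx)_i\,x_i\,\partial_ip_n(x).
\end{equation}
Let $M_n$ be the maximum of $p_n$ on the simplex $\Sigma=\{x\ge0:\bpi x=1\}$. By homogeneity and continuity, (\ref{mgf}) for all $f$ is equivalent to $M_n\le1$.

When $\bC_0=\bpi$ we have $2p_2(x)=(\bpi x)^2+\langle x,Rx\rangle$. If $r\ge1$ and $R\bxi=\lambda\bxi$ with $\bxi\neq0$, then $x=\one+\epsilon\bxi$ lies in $\Sigma$ for small $\epsilon>0$, and $p_2(x)=1+\epsilon^2\lambda\|\bxi\|_2^2/2>1$. This proves necessity.

Now let $r=0$. The matrix $\Lambda_{ij}=1-R_{ij}/\pi_j$ is symmetric and has $\Lambda_{ii}\le1$. It is positive semidefinite, since
\[
\sum_{i,j}\pi_ih_i\Lambda_{ij}\pi_jh_j=(\bpi h)^2-\langle h,Rh\rangle\ge0 .
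\]
Fix $x\in\Sigma$ and put
\[
b_i=\sum_j\Lambda_{ij}\pi_jx_j=1-(Rx)_i,\qquad q=\sum_i\pi_ix_ib_i,\qquad v^2=\sum_i\pi_ix_i(b_i-q)^2,
\]
with $v\ge0$. Then $q\ge0$, and the Cauchy-Schwarz inequality for $\Lambda$ gives $b_i^2\le\Lambda_{ii}q\le q$. Hence $v^2\le q\le1$. By Euler's identity, (\ref{rec}) becomes
\begin{equation}\label{rec2}
(n+1)p_{n+1}(x)=\big(\bC_0x+n(1-q)\big)p_n(x)-W,\qquad W=\sum_i(b_i-q)x_i\partial_ip_n(x).
\end{equation}

Write $\zeta=p_n(x)/M_n$. We claim that
\begin{equation}\label{W}
|W|\le nM_n\sqrt{q\zeta(1-\zeta)}.
\end{equation}
If $v=0$ then $W=0$. Otherwise consider the closed curve
\[
x_i(\theta)=x_i\Big(\cos\theta+\frac{b_i-q}{v}\sin\theta\Big)^2,
\]
which stays in $\Sigma$ by the definitions of $q$ and $v$. The function $Z(\theta)=p_n(x(\theta))/M_n$ is a trigonometric polynomial of degree at most $2n$ with values in $[0,1]$. It has $Z(0)=\zeta$ and $Z'(0)=2W/(vM_n)$, so (\ref{W}) follows from (\ref{bs}). With $a=\sqrt{q\zeta}$, equations (\ref{rec2}) and (\ref{W}) give
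\begin{equation}\label{step}
\frac{p_{n+1}(x)}{M_n}\le\zeta+\frac{n(a\sqrt{1-\zeta}-a^2)+(\bC_0x-1)\zeta}{n+1}.
\end{equation}

If $\bC_0=\bpi$, then $\bC_0x=1$ and the right side is at most $\zeta+(1-\zeta)/4\le1$. Thus $M_n\le M_1=1$, which is (\ref{mgf}). Hoeffding's lemma \cite{hoeffding}, $\sum\pi_ie^{s(f_i-\bpi f)}\le e^{s^2/8}$ for $f\in[0,1]^d$, and Markov's inequality then give (\ref{hoeff}).

If $\bC_0$ is a convex combination of rows of $R$, then $|\bC_0x-1|\le\max|b_i|\le\sqrt q$. So $M_1\le2$ and $(\bC_0x-1)\zeta\le a$. Maximizing (\ref{step}) over $a$ and then using Cauchy-Schwarz,
\[
\frac{p_{n+1}(x)}{M_n}\le\zeta+\frac{(n\sqrt{1-\zeta}+1)^2}{4n(n+1)}\le1+\frac1{3n^2+4n}=\frac{(n+1)(3n+1)}{n(3n+4)}.
\]
The product telescopes to $M_n\le8n/(3n+1)<8/3$. \hfill $\Box$

{\bf Remark:} By (\ref{mgf}), every bound for independent sampling that is proved from the moment generating function, such as Bernstein's, holds for these urns. Reversibility cannot be dropped. For the cyclic matrix $R_{i,i+1}=1$ on four colors, $\bar R$ has eigenvalues $1,0,0,-1$. Yet with $\bC_0=\bpi$ and $x=(3,5,0,0)^T$, equation (\ref{rec}) gives $p_3(x)=197/24>8=(\bpi x)^3$.

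\section{Reversible matrices with positive eigenvalues}

For $\lambda<\alpha<1$ define
\[
\Delta=\Delta(\alpha)=\frac1\alpha\prod_{i=1}^r\frac{1-\lambda_i}{\alpha-\lambda_i},\qquad p=p(\alpha)=\max\Big\{2,\frac1{1-\alpha}\Big\}.
\]

\begin{theorem}\label{rev}
There is an absolute constant $K$ such that (\ref{main}) holds for every reversible $R$, every $\bC_0$, and all $f\in[0,1]^d$, $n\ge1$ and $0<t\le1$. Under the same assumptions, for every $\alpha\in(\lambda,1)$ other than $1/2$,
\begin{equation}\label{fine}
P(|\bN_nf-n\bpi f|\ge nt)\le3\exp\Big\{-|1-2\alpha|\,n\Big(\frac{t}{20\Delta^K}\Big)^p\Big\}.
\end{equation}
\end{theorem}

Thus the bound is sub-Gaussian when $\lambda<1/2$, and for $\lambda\ge1/2$ any power of $t$ above $1/(1-\lambda)$ is available. The constants depend only on the $\lambda_i$ and on the chosen $\alpha$.

The proof takes three propositions, of which the first is the main one. It has a simple model in graph theory: by interlacing, a graph with a long induced path has many positive eigenvalues. A chain that survives for a long time need not contain any such path, since all of its transition probabilities may be positive. We use instead well separated level sets of its Green function. The nonreversible case is included for use in section 4.

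Let $U$ be a finite set with positive weights $\pi(x)$, which define an inner product and adjoints as before. A substochastic matrix $Q$ on $U$ defines a killed Markov chain. Its lifetime $T$ is the total number of visits to $U$, so that $P_x(T>k)=(Q^k\one)(x)$.

\begin{proposition}\label{life}
Suppose that $Q$ and $Q^*$ are substochastic and that all eigenvalues of $\bar Q=(Q+Q^*)/2$ are less than 1. Let $\Theta_Q=1+\sum(1-\theta)^{-1}$, the sum being over the positive eigenvalues $\theta$ of $\bar Q$, with multiplicity. Then for every $x\in U$:

(a) if $Q=Q^*$, then $E_xT\le K_1\Theta_Q$;

(b) in general, $E_xT\le K_2\Theta_Q\log(1+\Theta_Q)$.
\end{proposition}

{\bf Proof:} Testing $\bar Q$ on a Perron-Frobenius eigenvector of $Q$ shows that $Q$ has spectral radius less than 1. Let $H$ be the largest expected lifetime, over all starting points and both chains $Q$ and $Q^*$. The hypotheses are symmetric in the two chains, so we may suppose that $H$ is attained by $Q$ from a point $o$. We may also suppose that $H>2$. Put $\Gamma=1$ in case (a) and $\Gamma=H$ in case (b), and let $L=8+\lceil\log\Gamma\rceil$. We shall prove that
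\begin{equation}\label{goal}
H\le154\,L\,\Theta_Q .
\end{equation}
This gives (a) at once. In case (b), $L\le9+\log H\le9\sqrt H$. So (\ref{goal}) first gives $\sqrt H\le1386\,\Theta_Q$, and then (b) follows on substituting this into $L$.

{\em Step 1: visits.} Start the chain at $o$ and let $\ell(A)$ be its number of visits to $A$. Put
\[
\mu(A)=E\,\ell(A),\qquad \sigma(A)=\big(E\,\ell(A)^2\big)^{1/2}\ge\mu(A),\qquad G=\sum_{k\ge1}Q^k .
\]
Thus $\mu(U)=H$. Define
\[
s(A,A')=\sum_{x\in A,\,x'\in A'}\mu(x)G(x,x'),
\]
and define $s^*$ in the same way with $G^*$ in place of $G$, keeping $\mu$. By the Markov property,
\[
E\,\ell(A)\ell(A')=\mu(A\cap A')+s(A,A')+s(A',A).
\]
If $\mu(A)\ge2$, then $\mu(A)\le\sigma(A)^2/2$. Also $s^*=s$ in case (a), and $s^*(A,A')\le\mu(A)H$ in general. Hence for sets with $\mu(A),\mu(A')\ge2$,
\begin{equation}\label{visits}
s(A,A)\ge\tfrac14\sigma(A)^2,\qquad \max\{s(A,A'),s^*(A,A')\}\le\Gamma\sigma(A)\sigma(A').
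\end{equation}

{\em Step 2: level sets.} For states with $\mu(x)>0$ define the level
\[
y(x)=\tfrac12\log\big(\mu(x)/\pi(x)\big),
\]
and let $\nu$ be the image of $\mu$ under $y$. Let $a_0$ be the smallest level. As long as $\nu[a_{i-1},\infty)\ge2$, let $a_i$ be the smallest $a\ge a_{i-1}+1$ with $\nu[a_{i-1},a]\ge2$. The construction stops at some $a_k$ with $\nu[a_k,\infty)<2$. For $1\le i\le k$ put
\[
A_i=\{x:\mu(x)>0,\ a_{i-1}\le y(x)\le a_i\},\qquad \delta_i=a_i-a_{i-1}\ge1 .
\]
Give the index $i$ the weight $w_i=\mu(A_i)$ if $\delta_i=1$, and $w_i=2$ if $\delta_i>1$. In both cases $w_i\ge2$ and $w_i\ge\nu[a_{i-1},a_i)$, using the minimality of $a_i$ in the second case. So $\sum w_i\ge H-2$.

Set $a_{-1}=-\infty$, $a_{k+1}=\infty$ and $\delta_0=\delta_{k+1}=\infty$. Call $i$ {\em good} if $\delta_i\le\max\{\delta_{i-1},\delta_{i+1}\}$. If $i$ is not good, then $i<k$, $w_i=2$, and $i+1$ is good. The good indices therefore carry at least half of the total weight. Hence there is a set $J$ of good indices, all congruent modulo $L$, with
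\begin{equation}\label{weight}
\sum_{i\in J}w_i\ge\frac{H-2}{2L}.
\end{equation}
For $i\in J$ put $b_i=a_{i-1}$ if $\delta_i\le\delta_{i+1}$. Otherwise $\delta_i\le\delta_{i-1}$, and we put $b_i=a_i$. With either choice,
\begin{equation}\label{reach}
a_{i-2}\le y-|y-b_i|\le y+|y-b_i|\le a_{i+1}\qquad\text{for }a_{i-1}\le y\le a_i .
\end{equation}

{\em Step 3: test functions.} For $i\in J$ write $\sigma_i=\sigma(A_i)$ and let
\[
\phi_i(x)=e^{y(x)}\cosh(y(x)-b_i)\quad\text{for }x\in A_i,\qquad \phi_i(x)=0\quad\text{otherwise}.
\]
These functions have disjoint supports. Since $\pi(x)e^{y(x)}=\mu(x)e^{-y(x)}$,
\begin{equation}\label{form}
\langle\phi_j,G\phi_i\rangle=\sum_{x\in A_j,\,x'\in A_i}\mu(x)G(x,x')\,e^{y'-y}\cosh(y-b_j)\cosh(y'-b_i),
\end{equation}
where $y=y(x)$ and $y'=y(x')$. The same formula holds for $G^*$.

When $i=j$, the inequalities $e^{\pm z}\cosh z\ge1/2$ show that the factor following $G(x,x')$ is at least $1/4$. By (\ref{visits}),
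\[
\langle\phi_i,G\phi_i\rangle\ge\sigma_i^2/16 .
\]
When $j>i$, the inequality $\cosh z\le e^{|z|}$ and (\ref{reach}) show that this factor is at most $\exp(a_{i+1}-a_{j-2})\le e^{3-(j-i)}$. We apply this to $\langle\phi_j,G\phi_i\rangle$ and to $\langle\phi_i,G\phi_j\rangle=\langle\phi_j,G^*\phi_i\rangle$. By (\ref{visits}), both lie between 0 and $\Gamma e^{3-(j-i)}\sigma_i\sigma_j$.

By the choice of $L$, for each $i\in J$,
\[
\sum_{j\in J,\,j\ne i}\Gamma e^{3-|j-i|}\le\frac{2\Gamma e^3}{e^L-1}\le\frac1{32}.
\]
Therefore every real combination $\phi=\sum_{i\in J}v_i\phi_i$ satisfies $\langle\phi,G\phi\rangle\ge\sum v_i^2\sigma_i^2/32$. Since $(I-Q)^{-1}=I+G$, this says that
\begin{equation}\label{lower}
\langle\phi,(I-Q)^{-1}\phi\rangle\ge\sum_{i\in J}(1+\kappa_i)v_i^2\|\phi_i\|_2^2,\qquad \kappa_i=\frac{\sigma_i^2}{32\|\phi_i\|_2^2}>0 .
\end{equation}

{\em Step 4: counting eigenvalues.} The left side of (\ref{lower}) does not decrease when $Q$ is replaced by $\bar Q$. This is standard: with $\psi=(I-Q)^{-1}\phi$ we have $\langle\phi,\psi\rangle=\langle\psi,(I-\bar Q)\psi\rangle$, while Cauchy-Schwarz gives
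\[
\langle\phi,\psi\rangle^2\le\langle\phi,(I-\bar Q)^{-1}\phi\rangle\,\langle\psi,(I-\bar Q)\psi\rangle .
\]
The $\phi_i$ are orthogonal. So by the min-max principle, for $j\le|J|$, the $j$th largest eigenvalue of $(I-\bar Q)^{-1}$ is at least the $j$th largest of the numbers $1+\kappa_i$. An eigenvalue greater than 1 comes from a positive eigenvalue of $\bar Q$, and hence
\[
\Theta_Q-1\ge\sum_{i\in J}(1+\kappa_i).
\]
If $\delta_i>1$, then $1+\kappa_i\ge w_i/2$. If $\delta_i=1$, then $\|\phi_i\|_2^2\le w_i\cosh^2 1$ and $\sigma_i\ge w_i$, so $\kappa_i\ge w_i/77$. With (\ref{weight}) we get $\Theta_Q-1\ge(H-2)/(154L)$, and (\ref{goal}) follows. \hfill $\Box$

We apply this to the restriction $Q$ of $R$ to a set $U$ of colors. Let $\theta_0\ge\theta_1\ge\cdots$ be the eigenvalues of $\bar Q$. Whether or not $R$ is reversible,
\begin{equation}\label{inter}
\theta_0\le\lambda+\gamma\,\bpi(U),\qquad \theta_i\le\lambda_i\quad(1\le i\le r),\qquad \theta_i\le0\quad(i>r),
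\end{equation}
for all indices that occur. The last two statements are Cauchy interlacing. The first holds because, for $\phi$ supported in $U$,
\[
\langle\phi,\bar R\phi\rangle\le\lambda\|\phi\|_2^2+\gamma(\bpi\phi)^2\le(\lambda+\gamma\bpi(U))\|\phi\|_2^2 .
\]

Let $S_u=e^{u(R-I)}$ be the semigroup of the chain that jumps according to $R$ at rate 1. To bound it we find a large set of starting points from which the chain is already close to equilibrium, and wait until that set is hit. This way of passing from hitting to mixing is taken from Basu, Hermon and Peres \cite{bhp}.

\begin{proposition}\label{mix}
Let $R$ be reversible, $\lambda<\alpha<1$ and $\beta=1-\alpha$. If $\bpi g=0$, then
\[
\|S_ug\|_\infty\le2\Delta^{K_3}e^{-\beta u}\|g\|_\infty\qquad(u\ge0).
\]
\end{proposition}

{\bf Proof:} Take $\|g\|_\infty=1$. Put $\rho=\gamma/(\gamma-\beta)=(1-\lambda)/(\alpha-\lambda)$, so that $1\le\rho\le\Delta$. Define
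\[
F(x)=\int_{1/\gamma}^\infty e^{\beta s}\,|(I-R)S_sg(x)|\,ds .
\]
On vectors of mean zero, the eigenvalues $\eta$ of $I-R$ are at least $\gamma$, and $\eta e^{-\eta s}\le\gamma e^{-\gamma s}$ for $s\ge1/\gamma$. Minkowski's inequality gives $\|F\|_2\le\rho$. Hence $U=\{F>2\rho^2\}$ has $\bpi(U)\le1/(2\rho)$.

For $s\ge1/\gamma$ we have $e^{\beta s}|S_sg|\le F$, on integrating the derivative of $S_sg$ from $s$ to infinity. For $s\le1/\gamma$ we have $e^{\beta s}|S_sg|\le e^{\beta/\gamma}\le\rho$. So $|S_sg(x)|\le2\rho^2e^{-\beta s}$ for all $x\notin U$ and all $s\ge0$. It remains to consider $x\in U$. Let $\tau$ be the exit time from $U$ of the continuous time chain. Using the strong Markov property on $\{\tau\le u\}$ and $|g|\le1$ on $\{\tau>u\}$,
\begin{equation}\label{exit}
|S_ug(x)|\le2\rho^2e^{-\beta u}E_xe^{\beta\tau}=2\rho^2e^{-\beta u}E_x\alpha^{-T}.
\end{equation}
Here $T$ is the lifetime for the restriction $Q$ of $R$ to $U$, and the equality holds because $\tau$ is a sum of $T$ independent exponential variables of mean 1.

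By (\ref{inter}), $\theta_0\le(\lambda+\alpha)/2<\alpha$. So $h_z(x)=E_xz^T$ is finite for $1\le z\le1/\alpha$, and $h_z=z(Qh_z+\one-Q\one)$. The Doob transform
\[
Q_z(x,x')=zQ(x,x')h_z(x')/h_z(x)
\]
is therefore substochastic. It is self-adjoint for the weights $\pi h_z^2$ and has eigenvalues $z\theta_i$. Multiplying transition and killing probabilities along a path shows that its lifetime from $x$ equals $k$ with probability $z^kP_x(T=k)/h_z(x)$. Proposition \ref{life}(a), applied to $Q_z$, now gives
\[
z\frac{d}{dz}\log h_z(x)\le K_1\Big(1+\sum_{\theta_i>0}\frac1{1-z\theta_i}\Big).
\]
Dividing by $z$ and integrating from 1 to $1/\alpha$,
\[
E_x\alpha^{-T}\le\Big(\frac1\alpha\prod_{\theta_i>0}\frac{1-\theta_i}{\alpha-\theta_i}\Big)^{K_1}.
\]
The function $(1-\theta)/(\alpha-\theta)=1+\beta/(\alpha-\theta)$ is increasing and exceeds 1 for $\theta<\alpha$. Its value at $\theta_0$ is at most $2\rho-1\le\rho^2$. Bounding the other factors by (\ref{inter}), we get $E_x\alpha^{-T}\le(\rho^2\Delta)^{K_1}$. With (\ref{exit}) this proves the proposition for $K_3=3K_1+2$. \hfill $\Box$

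The last step is a matrix form of the martingale expansion in \cite{dasgupta}. We bound the effect of the first few draws deterministically, which keeps the exponent linear in $n$ also when $\alpha>1/2$. The Azuma-Hoeffding inequality is used in the following form, see \cite{mcdiarmid}. If each increment $M_j-M_{j-1}$ of a martingale lies in an ${\mathcal F}_{j-1}$-measurable interval of length at most a constant $c_j$, then
\[
P(|M_n-M_m|\ge a)\le2\exp\Big(-2a^2\Big/\sum_{j=m+1}^nc_j^2\Big),\qquad a>0 .
\]

\begin{proposition}\label{azuma}
Let $R$ be any irreducible stochastic matrix. Let $B\ge1$, $\alpha\in(0,1)\setminus\{1/2\}$ and $\beta=1-\alpha$. Suppose that $\|S_ug\|_\infty\le Be^{-\beta u}\|g\|_\infty$ whenever $\bpi g=0$ and $u\ge0$. Then with $D=10B/\alpha$, for all $\bC_0$, $f\in[0,1]^d$, $n\ge1$ and $0<t\le1$,
\[
P(|\bN_nf-n\bpi f|\ge nt)\le3\exp\{-|1-2\alpha|\,n\,(t/D)^p\},\qquad p=\max\{2,1/\beta\}.
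\]
\end{proposition}

{\bf Proof:} We may assume that $n(t/D)^p\ge1$, as otherwise the bound exceeds 1. Let $g=f-(\bpi f)\one$ and $\Pi_{j,k}=\prod_{l=j+1}^k(I+R/l)$, with $\Pi_{j,j}=I$. The calculation in the Appendix gives
\begin{equation}\label{prod}
\|\Pi_{j,k}\,g\|_\infty\le2B(k/j)^\alpha\qquad(1\le j\le k).
\end{equation}
Let ${\mathcal F}_j$ be generated by the first $j$ draws. Since $E(\bC_k|{\mathcal F}_j)=\bC_j\Pi_{j,k}$, the martingale $M_j=E(\bN_ng|{\mathcal F}_j)$ is
\[
M_j=\bN_jg+\bC_j\sum_{k=j+1}^n\frac1k\,\Pi_{j,k-1}\,g .
\]
For $1\le m\le n$, the estimate (\ref{prod}) and $\sum_{k\le n}k^{\alpha-1}\le n^\alpha/\alpha$ give
\begin{equation}\label{early}
|M_m|\le m+(m+1)\frac{2B}{\alpha}\Big(\frac nm\Big)^\alpha\le\frac{Dn}2\Big(\frac mn\Big)^\beta .
\end{equation}
Next, the sum $\sum_{k=j+1}^nk^{-1}R\,\Pi_{j,k-1}$ telescopes to $\Pi_{j,n}-I$. So $M_j$ is $\bchi_j\Pi_{j,n}g$ plus an ${\mathcal F}_{j-1}$-measurable term, and we can take $c_j=4B(n/j)^\alpha$. Whenever the right side of (\ref{early}) is at most $nt/2$, it follows that
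\begin{equation}\label{late}
P(|M_n|\ge nt)\le2\exp\Big(-\frac{n^2t^2}{32B^2V}\Big),\qquad V=\sum_{j=m+1}^n\Big(\frac nj\Big)^{2\alpha}.
\end{equation}

If $\alpha<1/2$, take $m=1$. Then (\ref{early}) is at most $D\sqrt n/2\le nt/2$, and $V\le n/(1-2\alpha)$. The result follows because $D^2\ge100B^2$.

If $\alpha>1/2$, take $m=\lfloor n(t/D)^{1/\beta}\rfloor$, which satisfies $1\le m<n$. Then $t\ge D(m/n)^\beta$, so (\ref{early}) is again at most $nt/2$. Now $V\le n^{2\alpha}m^{1-2\alpha}/(2\alpha-1)$, and the exponent in (\ref{late}) has absolute value at least
\[
\frac{(2\alpha-1)\,m\,t^2(n/m)^{2\beta}}{32B^2}\ge3(2\alpha-1)m\ge(2\alpha-1)\,n\,(t/D)^{1/\beta}.
\]
This completes the proof. \hfill $\Box$

{\bf Proof of Theorem \ref{rev}:} By Proposition \ref{mix}, we can apply Proposition \ref{azuma} with $B=2\Delta^{K_3}$. Since $1/\alpha\le\Delta$, this gives (\ref{fine}).

For (\ref{main}) take $\beta=\gamma/4$. Then $2\alpha-1\ge1/2$ and $p=4/\gamma\le4\Theta$. Since $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/4$,
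\begin{equation}\label{delta}
\Delta=\frac1{1-\beta}\prod_{i=1}^r\Big(1-\frac\beta{1-\lambda_i}\Big)^{-1}\le e^{2\beta\Theta}.
\end{equation}
So $(20\Delta^K)^p\le20^{4\Theta}e^{2K\Theta}$, and (\ref{main}) follows from (\ref{fine}) on enlarging $K$. \hfill $\Box$

{\bf Remark:} Proposition \ref{mix} and (\ref{delta}) give the mixing time bound mentioned in the introduction. For reversible $R$ and $0<\epsilon<1$, every row of $S_u$ is within $\epsilon$ of $\bpi$ in total variation once $u\ge2K_3\Theta+4\gamma^{-1}\log(2/\epsilon)$.

\section{Nonreversible matrices}

Without reversibility $R$ may have complex eigenvalues and Jordan blocks of any size. We do not need to identify them. The positive eigenvalues of $\bar R$, which define $\Theta$, still give a bound that is exponential in $n$.

\begin{theorem}\label{nonrev}
There is an absolute constant $K$ such that for every irreducible stochastic $R$, every $\bC_0$, and all $f\in[0,1]^d$, $n\ge1$ and $0<t\le1$,
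\[
P(|\bN_nf-n\bpi f|\ge nt)\le3\exp\{-n\,(t/2)^{K\Theta\log(1+\Theta)}\}.
\]
\end{theorem}

{\bf Proof:} Let $\bpi g=0$ and $\|g\|_\infty=1$. The derivative of $\|S_sg\|_2^2$ is $-2\langle S_sg,(I-\bar R)S_sg\rangle$, so $\|S_sg\|_2\le e^{-\gamma s}$. Put
\[
s_0=\gamma^{-1}\log(32/\gamma),\qquad F(x)=\int_{s_0}^\infty|(I-R)S_sg(x)|\,ds .
\]
As $R$ is a contraction for $\|\cdot\|_2$, we have $\|F\|_2\le2e^{-\gamma s_0}/\gamma=1/16$. Thus $U=\{F>1/8\}$ has $\bpi(U)\le1/4$, and $|S_sg(x)|\le1/8$ for $x\notin U$ and $s\ge s_0$.

If $U$ is nonempty, let $Q$ be the restriction of $R$ to $U$. Its adjoint is the restriction of $R^*$, and so is substochastic. By (\ref{inter}), $\theta_0\le1-3\gamma/4$ and $\Theta_Q\le\Theta+4/(3\gamma)\le3\Theta$. By Proposition \ref{life}(b), the exit time $\tau$ from $U$ has mean at most $H_0=K_4\Theta\log(1+\Theta)$ from every starting point. We choose $K_4$ so that $H_0\ge1$.

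Let $u_0=s_0+8H_0$, which does not depend on $g$. By the strong Markov property,
\[
|S_{u_0}g(x)|\le\tfrac18+P_x(\tau>8H_0)\le\tfrac14 .
\]
The operators $S_u$ preserve mean zero and contract $\|\cdot\|_\infty$, so iteration gives $\|S_ug\|_\infty\le4e^{-u/u_0}$. Proposition \ref{azuma} applies with $B=4$, $\beta=1/u_0\le1/8$ and $D\le46$. The exponent that it gives has absolute value at least $\frac12n(t/46)^{u_0}\ge n(t/2)^{7u_0}$. Finally $s_0\le\Theta\log(32\Theta)$, so $7u_0\le K\Theta\log(1+\Theta)$. \hfill $\Box$

\section{Lower bounds}

Our examples all force the early draws to be of one color. Let $\bC_0=(1,0,\ldots,0)$, and let $f$ be the indicator of a set $A$ of colors with $1\in A$ and $\bpi(A)\le1/4$. For $1\le m\le n$, let $\mathcal E_m$ be the event that the first $m$ draws have color 1. Then $P(\mathcal E_m)\ge R_{11}^{m-1}$, and for $m<k\le n$,
\begin{equation}\label{forced}
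E(\bchi_k|\mathcal E_m)=\bC_0\,\frac{I+mR}{m+1}\prod_{l=m+1}^{k-1}\frac{lI+R}{l+1}.
\end{equation}
This is the law of the Markov chain with matrix $R$, started at color 1, after an independent random number $J_k$ of steps. Here $J_k$ is a sum of independent Bernoulli variables, and
\[
EJ_k\le u:=1+\log(n/m).
\]
Let $T$ be the number of steps this chain takes to leave $A$. Suppose that $P(T\le J_k)\le1/8$ for $m<k\le n$. Given $\mathcal E_m$, the expected fraction of draws outside $A$ is then at most $1/8$, so with conditional probability at least $1/2$ this fraction is at most $1/4$. We conclude that
\begin{equation}\label{force}
P(\bN_nf-n\bpi f\ge n/2)\ge\tfrac12R_{11}^{m-1}.
\end{equation}

The first example is a reversible perturbation of a pure birth chain. Such chains are known to be extremal for mixing time bounds, see \cite[Section 2]{jerison}.

\begin{theorem}\label{sharp}
Let $1>\lambda_1>\cdots>\lambda_r>0$ be given, with $\Theta\ge100$. There are an irreducible reversible $R$ on $r+1$ colors with exactly these nonprincipal eigenvalues, an initial composition and an indicator $f$, such that for every $n\ge1$,
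\[
P(\bN_nf-n\bpi f\ge n/2)\ge\tfrac12(\lambda_1/2)^{m-1},\qquad m=\lceil ne^{-\Theta/100}\rceil .
\]
\end{theorem}

{\bf Proof:} Take $R$ tridiagonal, with $R_{i,i+1}=b_i$ and $R_{i+1,i}=\epsilon$ for $1\le i\le r$, and with row sums 1. At $\epsilon=0$ it is triangular, with eigenvalues 1 and $1-b_i$. Near the point $\epsilon=0$, $b_i=1-\lambda_i$, the eigenvalues are simple, and so they are real smooth functions of $(b,\epsilon)$. At that point the Jacobian of the nonprincipal ones with respect to $b$ is $-I$. By the implicit function theorem we can choose $b_i(\epsilon)\to1-\lambda_i$ so that they equal $\lambda_1,\ldots,\lambda_r$ for all small $\epsilon$.

For small $\epsilon>0$ the matrix is stochastic and irreducible, and it is reversible with $\pi_i/\pi_{i+1}=\epsilon/b_i$. Let $A=\{1,\ldots,r\}$ and $W=\sum1/b_i$. Fix $\epsilon$ so small that
\[
\bpi(A)\le1/4,\qquad R_{11}\ge\lambda_1/2,\qquad W\ge\Theta/2 .
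\]
The passage times from $i$ to $i+1$ are independent, and the $i$th one stochastically dominates a geometric variable of mean $1/b_i$. So for $s>0$,
\[
E(1+s)^{-T}\le\prod_{i=1}^r\frac1{1+s/b_i}\le\frac1{sW},\qquad E(1+s)^{J_k}\le e^{su}.
\]
For the stated $m$ we have $u\le1+\Theta/100\le\Theta/50$. Taking $s=1/u$,
\[
P(T\le J_k)\le E(1+s)^{J_k-T}\le eu/W\le e/25<1/8,
\]
and (\ref{force}) applies. \hfill $\Box$

To compare this with Theorem \ref{rev}, fix distinct $\lambda_i$ with $\Theta\ge100$. Let $c^*$ be the largest $c$ for which
\[
P(|\bN_nf-n\bpi f|\ge n/2)\le3e^{-cn}
\]
holds for all $n$, $\bC_0$ and $f\in[0,1]^d$, and for all irreducible reversible $R$, of any size, whose positive nonprincipal eigenvalues are the $\lambda_i$. Then
\[
e^{-K\Theta}\le c^*\le4e^{-\Theta/100}.
\]
The first inequality follows from (\ref{main}) and $1/\gamma\le\Theta$. The second is Theorem \ref{sharp} with $n=\lfloor e^{\Theta/100}\rfloor$, for which $m=1$.

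{\bf Remark:} The effect persists for large $n$ and for the start $\bC_0=\bpi$. With that start, $P(\mathcal E_m)\ge\pi_1R_{11}^{m-1}/m$, and the law (\ref{forced}) changes by at most $1/(m+1)$ in total variation. The factor $1/2$ in (\ref{force}) becomes $1/2-4/(m+1)$, so
\[
\liminf_{n\to\infty}\frac1n\log P(\bN_nf-n\bpi f\ge n/2)\ge-e^{-\Theta/100}\log(2/\lambda_1).
\]
Keeping $\lambda_1$ fixed and letting $r\to\infty$ sends the right side to 0. Hence for no $\lambda\in(0,1)$ is there an exponential rate common to all reversible urns with second eigenvalue $\lambda$.

Next we show that in Theorem \ref{nonrev} the eigenvalues of $\bar R$ cannot be replaced by those of $R$. The obstruction comes from Jordan blocks at the eigenvalue zero. A block of size two was considered in \cite[Proposition 3.1]{dasgupta}, and the effect of long blocks on mixing times appears in \cite[Section 2.4]{jerison}.

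\begin{proposition}
For each integer $h\ge100$ there are an irreducible stochastic $R$ with all nonprincipal eigenvalues zero, an initial composition and an indicator $f$, such that for every $n\ge1$,
\[
P(\bN_nf-n\bpi f\ge n/2)\ge2^{-m},\qquad m=\lceil ne^{-h/100}\rceil .
\]
\end{proposition}

{\bf Proof:} Let the colors be the binary words of length $h$, with the zero word as color 1. Let $R$ delete the first letter and append a fair bit. All rows of $R^h$ are uniform, so $\bpi$ is uniform and the nonprincipal eigenvalues vanish. Let $A$ be the set of words beginning with $00$. Then $\bpi(A)=1/4$, $R_{11}=1/2$ and $T\ge h-1$. Since $u\le h/50$, Markov's inequality gives $P(T\le J_k)\le1/8$, and (\ref{force}) applies. \hfill $\Box$

{\bf Remark:} The power of $t$ in (\ref{fine}) cannot be taken below $1/(1-\lambda)$. For $0<\lambda<1$ take two colors, $R_{11}=R_{22}=(1+\lambda)/2$, $\bC_0=(1,0)$ and $f=(1,0)^T$. Apply (\ref{forced}) to the eigenvector $(1,-1)^T$ and use $(l+\lambda)/(l+1)\ge(l/(l+1))^{1-\lambda}$. This shows that, given $\mathcal E_m$, the variable $Y=\bN_nf/n-1/2$ has mean at least $\frac\lambda2(m/n)^{1-\lambda}$. For $0<t\le\lambda/4$ and $m=\lceil n(4t/\lambda)^{1/(1-\lambda)}\rceil$, this mean is at least $2t$. Since $Y\le1/2$, we get $P(Y\ge t\,|\,\mathcal E_m)\ge2t$, and so
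\[
P(Y\ge t)\ge2t\cdot2^{-n(4t/\lambda)^{1/(1-\lambda)}} .
\]

\section{Concluding remarks}

For a fixed urn, the position of the second eigenvalue relative to $1/2$ decides the scale of the fluctuations. For an exponential bound that is uniform over reversible urns, what matters is the whole positive part of the spectrum, and the rest of the spectrum can be ignored. The sharpness that we prove is a worst case statement for distinct eigenvalues, and a particular urn may concentrate much better. The absolute constants are large (the proof gives $K_1=1232$) and we have not tried to optimize them. We do not know whether the factor $\log(1+\Theta)$ in Theorem \ref{nonrev} is necessary.

\section{Appendix}

We prove (\ref{prod}). From
\[
(1+z)e^{-z}=1-\sum_{i\ge2}\frac{i-1}{i!}(-z)^i,\qquad \sum_{i\ge2}\frac{i-1}{i!}=1,
\]
the matrix $(I+R/l)e^{-R/l}$ has operator norm at most $1+l^{-2}$ for $\|\cdot\|_\infty$. Also $\prod_{l\ge2}(1+l^{-2})\le\exp(\sum_{l\ge2}l^{-2})<2$. For $1\le j\le k$ put $u=\sum_{l=j+1}^k1/l\le\log(k/j)$. All the matrices involved commute and $\|g\|_\infty\le1$, so
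\[
\|\Pi_{j,k}\,g\|_\infty\le2\|e^{uR}g\|_\infty=2e^u\|S_ug\|_\infty\le2Be^{\alpha u}\le2B(k/j)^\alpha .
\]

\end{document}
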